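# Stability in Nonlinear Control Without Controllability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study parametric optimal control problems with endpoint equality constraints and with equality and inequality constraints on the control. The Lipschitz stability theorem of Dontchev, Hager, Poore, and Yang assumes that the linearized system is controllable while all nearly active control constraints are held fixed. We keep their independence assumption, replace controllability by the absence of abnormal multipliers, and impose their coercivity condition at every multiplier. Given independence, these two conditions are necessary and sufficient for every small $C^2$ perturbation to have a locally unique stationary point which is a strict local minimizer with bounded multipliers. Under these hypotheses we prove three sharp estimates in $L^\infty$. If the data are piecewise Lipschitz in time and the reference control is piecewise continuous, the optimal control is Hölder stable with exponent $1/3$. At each nearby problem, the order of stability of the solution together with its multipliers is determined by an explicit convex function of the endpoint multiplier. The Lipschitz estimate itself holds, with constant $\kappa$, for all small endpoint targets outside a set of measure $O(1/\kappa)$.

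**Key Words.** Stability, Sensitivity, Endpoint constraints, Nonunique multipliers, Controllability.

**AMS Classification.** 49K40, 49K15, 90C31.

## 1. Introduction

This paper concerns the stability of an optimal control when the variations left free by the active control constraints cannot steer the endpoints. Our starting point is the theorem of Dontchev, Hager, Poore, and Yang [7, Theorem 4 and Corollary 2], by which the solution and its multipliers are locally unique and Lipschitz stable in $L^\infty$. That theorem assumes independence of the nearly active control constraints, coercivity of the second variation, and controllability by variations that leave every nearly active constraint unchanged. The last assumption fails, for instance, when both endpoints are prescribed and a scalar control stays on its bounds.

Dontchev and Malanowski [8] showed that assumptions of this type are also necessary for Lipschitz stability of the solution and the multipliers under sufficiently rich perturbations; see [13] for mixed constraints. The subregularity results of Osmolovskii and Veliov, surveyed in [11], weaken the coercivity assumption. They treat either control constraints with free endpoints [15], or endpoint constraints with a unique multiplier and no control constraints [14]. Under a constraint qualification alone, the general theory (see [1] and [5]) gives Hölder estimates of order $1/2$ in the norm in which the cost grows quadratically, here the $L^2$-norm. We know of no earlier $L^\infty$ stability theory for problems with both kinds of constraints that dispenses with controllability.

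In Section 2 we state our assumptions. Independence is retained throughout. Controllability is replaced by normality, which says that the set of multipliers is bounded, and coercivity is required at each multiplier. These are the control counterparts of Kojima's conditions [12] in nonlinear programming. We use them to convexify the Lagrangian, an idea that goes back to multiplier methods [4] and that underlies variational sufficiency in finite dimensions [3], [17].

In Section 3 we prove that every nearby problem has a locally unique solution in $L^\infty$. We also show that the estimate of [7] remains valid when the change in the endpoint multiplier is added to its right side. Under controllability this term can be removed, so the theorem of [7] is a special case. Without controllability, we obtain Hölder stability of the control in $L^\infty$ with exponent $1/3$, provided the data are piecewise Lipschitz in time and the reference control is piecewise continuous. This step uses the time regularity argument of Hager [10] and the interpolation idea of Dontchev and Hager [6].

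In Section 4 we determine, up to constants, the modulus of stability of the solution and its multipliers at each nearby problem. In nonlinear programming the corresponding modulus is linear [16], whereas here fractional powers occur. The proof is modeled on the known relation between the growth of a convex function and the subregularity of its subdifferential [2]. In Section 5 we show that the Lipschitz estimate holds with constant $\kappa$, against all small perturbations, unless the endpoint target lies in a set of measure $O(1/\kappa)$. The measure is estimated by the method of sliding paraboloids (see [18]).

In Section 6 we prove that, given independence, normality and coercivity are necessary for the existence and uniqueness result. We also prove that, under our assumptions, mere uniform continuity of the optimal control with respect to $L^\infty$ perturbations forces controllability. The examples of Section 7 show that the exponent $1/3$ and the rate $1/\kappa$ cannot be improved.

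## 2. The Control Problem and the Assumptions

Consider the following problem, in which $p$ lies in a topological space:

$$
\begin{aligned}
&\text{minimize}\quad \Psi_p(x(0),x(1))+\int_0^1\varphi_p(t,x,u)\,dt\\
&\text{subject to}\quad \dot x=f_p(t,x,u),\qquad \Phi_p(x(0),x(1))=0,\qquad x\in W^{1,\infty},\quad u\in L^\infty,\\
&\qquad\qquad\quad g_p^i(t,u)\le0\ \text{ for } i\in I(t),\qquad g_p^i(t,u)=0\ \text{ for } i\in J(t).
\end{aligned}\tag{1}
$$

Here $x(t)\in R^n$, $u(t)\in R^m$, and $\Phi_p$ has values in $R^k$, where $k=0$ is allowed. The sets $I(t)$ and $J(t)$ are disjoint subsets of $\{1,\dots,l\}$ that depend measurably on $t$. Relations involving $t$ hold almost everywhere.

Let $(x_*,u_*)$ be feasible for $p=p_*$. A star on a function means that $p=p_*$ and, if no argument is shown, that the function is evaluated along $(x_*,u_*)$. We assume that the family (1) is *admissible*. This means that the following hold on a tube of fixed radius around $(x_*,u_*)$, and for $\Psi$ and $\Phi$ on a ball around the endpoints:

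- The data are measurable in $t$ and twice continuously differentiable in the state and control arguments.
- For $p=p_*$, the data and these derivatives are bounded and uniformly continuous in those arguments, uniformly in $t$.
- The data and these derivatives converge uniformly as $p\to p_*$.

Apart from the explicit dependence on time, this is the setting of [7].

Put $\hat H_p=\varphi_p+\lambda^Tf_p+\nu^Tg_p$ and $\omega=(x,u,\lambda,\nu,\beta)$, and define

$$
T_p(\omega)=\big(\dot x-f_p,\ \Phi_p,\ \dot\lambda+\nabla_x\hat H_p,\ (\lambda(0),-\lambda(1))+\nabla(\Psi_p+\beta^T\Phi_p),\ \nabla_u\hat H_p,\ g_p\big).
$$

We measure $\omega$ in $W^{1,\infty}\times L^\infty\times W^{1,\infty}\times L^\infty\times R^k$, and $T_p$ in $L^\infty$ and Euclidean norms. We write $h\in N_t(\nu)$ if $h^i\le0\le\nu^i$ and $h^i\nu^i=0$ for $i\in I(t)$, $h^i=0$ for $i\in J(t)$, and $\nu^i=0$ for all other $i$. An *extremal* is an $\omega$ for which the first five components of $T_p$ vanish and $g_p(t,u(t))\in N_t(\nu(t))$.

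It is convenient to eliminate the state. Let $z=(x(0),u)$, and let $\|\cdot\|_2$ and $\|\cdot\|_\infty$ be the norms of $R^n\times L^2$ and $R^n\times L^\infty$, the latter being the maximum of the two component norms. For $z$ near $z_*$ in $\|\cdot\|_\infty$, the cost and the endpoint constraint become functions $\mathcal C_p(z)$ and $F_p(z)$. With $\mu=(\beta,\nu)$, the Lagrangian is

$$
L_p(z,\mu)=\mathcal C_p(z)+\beta^TF_p(z)+\langle\nu,g_p(u)\rangle,
$$

where $\langle\cdot,\cdot\rangle$ is the $L^2$ inner product. Its gradient in $z$ is

$$
\nabla L_p=\big(\lambda(0)+\nabla_{x(0)}(\Psi_p+\beta^T\Phi_p),\ \nabla_u\hat H_p\big),
$$

where the costate $\lambda$ solves the adjoint equation with the transversality condition at $t=1$. For bounded $\mu$, Gronwall's inequality gives the following facts, uniformly for $(z,p)$ near $(z_*,p_*)$.

**(G1)** The state and costate are Lipschitz functions of $(z,\beta)$ from $\|\cdot\|_2$ into $L^\infty$, and $\nabla L_p(\cdot,\mu)$ is Lipschitz in $\|\cdot\|_2$.

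**(G2)** The state, the costate, $L_p$, and $\nabla L_p$ converge uniformly as $p\to p_*$. The Hessian $\nabla^2L_p(z,\mu)$ is a bounded form on $R^n\times L^2$. It is uniformly close to $\nabla^2L_*(z_*,\bar\mu)$ when $p$ is near $p_*$ and $\|z-z_*\|_\infty+\|\mu-\bar\mu\|_\infty$ is small.

For $\varepsilon\ge0$, let $A_\varepsilon(t)=J(t)\cup\{i\in I(t):g_*^i(t)\ge-\varepsilon\}$. Our first assumption is taken from [7].

*Independence.* For some $\varepsilon,\gamma>0$, we have $|\nabla g_*(t)^T\nu|\ge\gamma|\nu|$ whenever $\nu$ is supported in $A_\varepsilon(t)$.

We fix such an $\varepsilon$, which may be decreased, and write $A=A_\varepsilon$. Let $K(t)$ be the cone of vectors that are supported in $A(t)$ and nonnegative on $I(t)$.

Let $\Lambda$ be the set of those $\beta$ that occur in an extremal with primal part $(x_*,u_*)$ for $p=p_*$. We always assume that $\Lambda\neq\emptyset$. By Independence, each $\beta\in\Lambda$ determines the other multipliers $\lambda_\beta$ and $\nu_\beta$, and they are affine in $\beta$. Hence $\Lambda$ is closed and convex. Put $\mu_\beta=(\beta,\nu_\beta)$. The second variation is $B_\beta(v)=\nabla^2L_*(z_*,\mu_\beta)(v,v)$, where $v=(y_0,w)$.

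The homogeneous form of the multiplier equations is

$$
\dot\lambda=-\nabla_xf_*^T\lambda,\qquad(-\lambda(0),\lambda(1))=\nabla\Phi_*^Tb,\qquad\nabla_uf_*^T\lambda+\nabla g_*^T\xi=0.\tag{2}
$$

Equivalently, $b^TF_*'v+\langle\xi,\nabla g_*w\rangle=0$ for all $v$.

*Normality.* If (2) holds with $g_*(t)\in N_t(\xi(t))$, then $b=0$.

*Coercivity.* For each $\beta\in\Lambda$ there are $\varepsilon_\beta,\alpha_\beta>0$ such that $B_\beta(v)\ge\alpha_\beta\|v\|_2^2$ whenever $F_*'v=0$ and $\nabla g_*^i(t)w(t)=0$ for all $i$ in

$$
S_\beta(t)=J(t)\cup\{i\in I(t):\nu_\beta^i(t)>\varepsilon_\beta\}.
$$

The vectors $b$ considered in Normality are exactly the recession directions of $\Lambda$. Thus Normality holds if and only if $\Lambda$ is compact. For comparison, we recall the assumption of [7] that is being removed.

*Controllability.* For some $\varepsilon>0$, $F_*'$ maps the set of bounded $v$ with $\nabla g_*^{A_\varepsilon}w=0$ onto $R^k$.

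Suppose that $S(t)\subset A(t)$ is measurable. A functional that annihilates all bounded $v$ with $\nabla g_*^Sw=0$, and is given by an element of $R^n\times L^\infty$, has zero first component and a second component in the range of $(\nabla g_*^S)^T$ at almost every $t$. Hence:

**(D)** $F_*'$ fails to map these $v$ onto $R^k$ if and only if (2) has a solution with $b\ne0$ and with $\xi\in L^\infty$ supported in $S$.

So Controllability excludes solutions of (2) of every sign, while Normality excludes only those of the correct sign. In particular, Controllability implies that $\Lambda$ is a single point, and the hypotheses of [7, Theorem 4 and Corollary 2] imply Independence, Normality, and Coercivity.

**Lemma 1.** *Suppose that Independence, Normality, and Coercivity hold. Replace the data by*

$$
\frac{\exp(\rho g_p^i)-1}{\rho}\quad(i\in I(t)),\qquad\varphi_p+\frac\rho2\sum_{i\in J(t)}(g_p^i)^2,\qquad\Psi_p+\frac\rho2|\Phi_p|^2.\tag{3}
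$$

*For $\rho$ sufficiently large there is an $\alpha>0$ such that, for every $\beta\in\Lambda$, the modified data satisfy $B_\beta(v)\ge2\alpha\|v\|_2^2$ for all $v$, and $\nabla^2_{uu}\hat H_*\ge2\alpha$ almost everywhere.*

*Proof.* Fix $\beta$ and let $Dv=(F_*'v,\nabla g_*^{S_\beta}w)$. The second component of $D$ is onto in $L^2$ and the first has finite rank, so $D$ has closed range. Hence $v=v_0+v_1$, where $Dv_0=0$ and $\|v_1\|_2\le C\|Dv\|_2$. By Coercivity and Young's inequality,

$$
B_\beta(v)+\rho_0\|Dv\|_2^2\ge\tfrac12\alpha_\beta\|v\|_2^2
$$

for some $\rho_0$. The modification adds to $B_\beta(v)$ the quantity

$$
\rho\Big(|F_*'v|^2+\int_0^1\Big[\sum_{i\in J}|\nabla g_*^iw|^2+\sum_{i\in I}\nu_\beta^i|\nabla g_*^iw|^2\Big]dt\Big)\ge\rho\min\{1,\varepsilon_\beta\}\|Dv\|_2^2.
$$

The modified form is therefore coercive for large $\rho$. It increases with $\rho$ and is continuous in $\beta$, so the compactness of $\Lambda$ gives uniform constants.

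For the pointwise inequality, take $y_0=0$ and let $w$ be a constant vector on a short interval and zero elsewhere. The state variation is of the order of the length of the interval. Divide by this length and shrink the interval to a Lebesgue point. It suffices to do so for countable dense sets of vectors and of $\beta$. □

The modification (3) preserves admissibility, Independence, the feasible set, the cost on that set, and the extremals with their multipliers. For an extremal $\omega'$ of problem $q$, our estimates involve the residual

$$
\sigma=\|T_p(\omega')-T_q(\omega')\|.\tag{4}
$$

When the multipliers are bounded, (3) increases $\sigma$ by at most a constant factor. Indeed, $|\Phi_p|\le\sigma$ along $\omega'$, and $|g_p^i|\le\sigma$ wherever $i\in J(t)$ or $\nu'^i(t)\neq0$. *We therefore use the modified data in the proofs of Sections 3–5*, keeping the original sets $A(t)$.

By Lemma 1 and (G2), there is a $\delta>0$ such that the following hold for $p$ near $p_*$.

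**(C1)** If $\|\mu-\mu_\beta\|_\infty\le\delta$ for some $\beta\in\Lambda$, then $L_p(\cdot,\mu)$ is strongly convex, with modulus $\alpha$ in $\|\cdot\|_2$, on $\mathcal B=\{z:\|z-z_*\|_\infty\le\delta\}$.

**(C2)** If $(x,\lambda,\nu)$ is within $\delta$ of $(x_*(t),\lambda_\beta(t),\nu_\beta(t))$ for some $\beta\in\Lambda$, then $\hat H_p(t,x,\cdot,\lambda,\nu)$ is strongly convex, with modulus $\alpha$, on the ball $|u-u_*(t)|\le\delta$.

**(C3)** On that ball, the gradients $\nabla g_p^i(t,u)$, $i\in A(t)$, are uniformly independent, and the constraints in $I(t)\setminus A(t)$ hold strictly.

## 3. Existence and Stability of Solutions

Below, $C$ and $c$ are generic positive constants that do not depend on the parameters, the extremals, or $t$. Only the uniform distance of the data and their first two derivatives from the reference data matters. We may therefore argue with sequences $p_j$ along which this distance tends to zero.

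Extend $\lambda_\beta$, $\nu_\beta$, and $\mu_\beta$ to all $\beta\in R^k$ as follows. The function $\lambda_\beta$ is the costate at $(z_*,\beta,p_*)$, and $\nu_\beta(t)$ is the least squares solution of $\nabla_u\hat H_*=0$ supported in $A(t)$. These extensions are affine in $\beta$.

**Lemma 2.** *Under the hypotheses of Lemma 1, let $(z_j,\mu_j)$ belong to an extremal for $p_j$, and suppose that $\|z_j-z_*\|_\infty\to0$. Then the $L^\infty$ distance from $\mu_j$ to $\{\mu_\beta:\beta\in\Lambda\}$ tends to zero.*

*Proof.* By (C3), $\nu_j$ is supported in $A$. The costate is affine in $\beta$, so $\nabla L_{p_j}(z_j,\mu_j)=0$ and (C3) give

$$
\|\nu_j-\nu_{\beta_j}\|_\infty+\|\nabla L_*(z_*,\mu_{\beta_j})\|_\infty=o(1)(1+|\beta_j|).\tag{5}
$$

Suppose that $|\beta_j|\to\infty$ along a subsequence. Along a further subsequence, $\mu_j/|\beta_j|$ converges uniformly to some $(b,\xi)$ with $|b|=1$. This limit satisfies (2), and it inherits the sign and complementarity conditions. That contradicts Normality. Hence $\beta_j$ is bounded, and by (5) each of its limit points lies in $\Lambda$. □

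**Lemma 3.** *Under the hypotheses of Lemma 1, the following holds for almost every $t$. Let $(x,\lambda,\nu)$ and $(x,\lambda',\nu')$ be as in (C2), possibly for different $\beta$, with $\nu,\nu'\in K(t)$. Let $u$ and $u'$ be within $\delta$ of $u_*(t)$. Suppose that*

$$
\begin{aligned}
&\nabla_u\hat H_p(t,x,u,\lambda,\nu)=0,&&g_p(t,u)\in N_t(\nu),\\
&|\nabla_u\hat H_p(t,x,u',\lambda',\nu')|\le\tau,&&|g_p(t,u')-h|\le\tau\ \text{ for some }h\in N_t(\nu').
\end{aligned}
$$

*Then $|u'-u|+|\nu'-\nu|\le C(\tau+|\lambda'-\lambda|)$.*

*Proof.* Let $\Delta$ denote a primed quantity minus the unprimed one. Subtracting the stationarity relations and using (C3) gives

$$
|\Delta\nu|\le C(|\Delta u|+|\Delta\lambda|+\tau).\tag{6}
$$

Add the strong convexity inequalities for the two Hamiltonians, based at $u$ and at $u'$ respectively:

$$
\alpha|\Delta u|^2\le\tau|\Delta u|-\Delta\lambda^T\big(f_p(t,x,u')-f_p(t,x,u)\big)-\Delta\nu^T\big(g_p(t,u')-g_p(t,u)\big).
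$$

Since $\Delta\nu^T(h-g_p(t,u))\ge0$, the right side is at most $C(\tau+|\Delta\lambda|)|\Delta u|+\tau|\Delta\nu|$. Now apply (6) and Young's inequality. □

The following is our basic result.

**Theorem 1.** *Suppose that Independence, Normality, and Coercivity hold. There are $r,\alpha,C>0$ and a neighborhood of $p_*$ such that the following hold for $p$ and $q$ in this neighborhood.*

(a) *Exactly one $z_p$ with $\|z_p-z_*\|_\infty\le r$ is the primal part of an extremal of (1), and $\|z_p-z_*\|_\infty\to0$ as $p\to p_*$. The sets $\Omega_p$ of extremals with primal part $z_p$ are uniformly bounded. The point $z_p$ is a strict local minimizer, and every feasible $z$ with $\|z-z_*\|_\infty\le r$ satisfies*

$$
\mathcal C_p(z)\ge\mathcal C_p(z_p)+\tfrac\alpha2\|z-z_p\|_2^2.\tag{7}
$$

(b) *If $\omega\in\Omega_p$, $\omega'\in\Omega_q$, and $\sigma$ is given by (4), then*

$$
\|\omega'-\omega\|\le C(\sigma+|\beta'-\beta|),\qquad\|z_q-z_p\|_2^2\le C\sigma(\sigma+|\beta'-\beta|).\tag{8}
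$$

(c) *If Controllability also holds, then $\Omega_p$ is a single point and $\|\omega'-\omega\|\le C\sigma$.*

Part (c) is the theorem of [7]. The implicit function argument used there is not available for (a) and (b), since the multipliers may be nonunique and discontinuous in $p$. We construct the solution as a saddle point instead.

*Proof. Step 1 (A Saddle Point).* For $\eta>0$, put

$$
\mathcal M=\{(\beta,\nu):\operatorname{dist}(\beta,\Lambda)\le\eta,\ \ \nu(t)\in K(t),\ \ |\nu(t)-\nu_\beta(t)|\le\eta\ \text{ a.e.}\}.
$$

Choose $\eta\le\delta/4$ so small that (C1) applies to all $\mu\in\mathcal M$. The sets $\mathcal B$ and $\mathcal M$ are nonempty, closed, bounded, and convex in Hilbert spaces. On $\mathcal B\times\mathcal M$, $L_p$ is convex and continuous in $z$, and affine and continuous in $\mu$. Such a function has a saddle point [9, Chapter VI, Proposition 2.1].

Let $(z_j,\mu_j)$ be saddle points for a sequence $p_j$, and write $L_j=L_{p_j}$. It suffices to show that, along a subsequence, they belong to extremals and $\|z_j-z_*\|_\infty\to0$.

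*Step 2 (Convergence in $L^2$).* For any $\bar\beta\in\Lambda$, (C1) and (G2) give

$$
\begin{aligned}
\mathcal C_*(z_*)+\tfrac\alpha2\|z_j-z_*\|_2^2-o(1)&\le L_j(z_j,\mu_{\bar\beta})\le L_j(z_j,\mu_j)\\
&\le L_j(z_*,\mu_j)\le\mathcal C_*(z_*)+o(1).
\end{aligned}
$$

Thus $\|z_j-z_*\|_2\to0$ and $L_j(z_j,\mu_j)\to\mathcal C_*(z_*)$. Pass to a subsequence for which $\mu_j$ converges weakly to $\mu=(\beta,\nu)\in\mathcal M$. For every $z\in\mathcal B$,

$$
L_*(z,\mu)=\lim L_j(z,\mu_j)\ge\mathcal C_*(z_*)\ge L_*(z_*,\mu).
$$

Hence $\langle\nu,g_*\rangle=0$ and $\nabla L_*(z_*,\mu)=0$, so $\beta\in\Lambda$ and $\nu=\nu_\beta$. By (G1) and (G2), the associated states $x_j$ and costates $\lambda_j$ converge uniformly to $x_*$ and $\lambda_\beta$.

*Step 3 (Convergence in $L^\infty$).* For large $j$ we have $\|\nu_{\beta_j}-\nu_\beta\|_\infty\le\eta$. We may then replace $\nu_j$ by $\nu_\beta$ on any measurable set without leaving $\mathcal M$. Maximality of $\mu_j$ implies that

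$$
\nu_\beta^Tg_{p_j}(u_j)\le\nu_j^Tg_{p_j}(u_j)\quad\text{a.e.}
$$

Minimality of $z_j$ implies that $\nabla_u\hat H_{p_j}(t,x_j,u_j,\lambda_j,\nu_j)(u_*-u_j)\ge0$ almost everywhere. Combining these two relations with (C2) and with $\nu_j^Tg_*\le0=\nu_\beta^Tg_*$, we obtain, uniformly in $t$,

$$
\begin{aligned}
\hat H_*(t,x_*,u_j,\lambda_\beta,\nu_\beta)-o(1)&\le\hat H_{p_j}(t,x_j,u_j,\lambda_j,\nu_j)\le\hat H_{p_j}(t,x_j,u_*,\lambda_j,\nu_j)\\
&\le\hat H_*(t,x_*,u_*,\lambda_\beta,\nu_\beta)+o(1).
\end{aligned}
$$

The function $\hat H_*(t,x_*,\cdot,\lambda_\beta,\nu_\beta)$ is strongly convex and stationary at $u_*(t)$. It follows that $\|z_j-z_*\|_\infty\to0$.

For large $j$, $z_j$ is therefore interior to $\mathcal B$, and $\nabla L_j(z_j,\mu_j)=0$. As in (5), $\|\nu_j-\nu_{\beta_j}\|_\infty\to0$. Also $\operatorname{dist}(\beta_j,\Lambda)\to0$, so both bounds involving $\eta$ hold with a uniform margin. Consequently, $\mu_j$ maximizes the affine function $L_j(z_j,\cdot)$ over all $\beta$ and all bounded $\nu$ with $\nu(t)\in K(t)$. Together with (C3), this gives feasibility and complementarity.

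*Step 4 (Uniqueness).* By Lemma 2, we can choose $r\le\delta$ and the neighborhood so that (C1) applies to the multiplier $\mu$ of any extremal whose primal part $\bar z$ is within $r$ of $z_*$. For feasible $z\in\mathcal B$,

$$
\mathcal C_p(z)\ge L_p(z,\mu)\ge\mathcal C_p(\bar z)+\tfrac\alpha2\|z-\bar z\|_2^2.
$$

This proves (a). Moreover, by shrinking the neighborhood we can make all of $\Omega_p$ as close to $\Omega_{p_*}$ as we please.

*Step 5 (Estimates).* Put $z=z_p$ and $z'=z_q$. By Gronwall's inequality, $x'$ and $\lambda'$ differ by $O(\sigma)$ from the state and costate that problem $p$ assigns to $(z',\beta')$. Therefore

$$
\|\nabla L_p(z',\mu')\|_\infty+|F_p(z')|+\|g_p(u')-g_q(u')\|_\infty\le C\sigma.\tag{9}
$$

Lemma 3, with $\tau=C(\sigma+|\Delta x(t)|)$, and (G1) give

$$
\|\Delta x\|_\infty+\|\Delta\lambda\|_\infty+\|\Delta u\|_\infty+\|\Delta\nu\|_\infty\le C(\sigma+\|\Delta z\|_2+|\Delta\beta|).\tag{10}
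$$

Apply (C1) to $L_p(\cdot,\mu)$ at $z$ and to $L_p(\cdot,\mu')$ at $z'$, and add:

$$
\alpha\|\Delta z\|_2^2\le\langle\nabla L_p(z',\mu'),\Delta z\rangle-\Delta\beta^TF_p(z')-\langle\Delta\nu,g_p(u')-g_p(u)\rangle.
$$

By complementarity, $\langle\Delta\nu,g_q(u')-g_p(u)\rangle\ge-\langle\nu',g_p(u)\rangle\ge0$. With (9), (10), and Young's inequality, we conclude that

$$
\|\Delta z\|_2^2-\langle\nu',g_p(u)\rangle\le C\sigma(\sigma+|\Delta\beta|).\tag{11}
$$

This gives the second estimate in (8). The first follows from (10), with the differential equations used to bound $\Delta\dot x$ and $\Delta\dot\lambda$.

For (c), take $\varepsilon$ as in Controllability. Choose $v$ with $\nabla g_*^Aw=0$, $F_*'v=\Delta\beta$, and $\|v\|_\infty\le C|\Delta\beta|$. By (9) and (G1),

$$
\Delta\beta^TF_p'(z)v+\langle\Delta\nu,\nabla g_p(u)w\rangle=\langle\nabla L_p(z,\mu'),v\rangle\le C(\sigma+\|\Delta z\|_2)|\Delta\beta|.
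$$

The left side is at least $|\Delta\beta|^2-o(1)|\Delta\beta|(|\Delta\beta|+\|\Delta\nu\|_2)$, where $o(1)\to0$ as $p\to p_*$. By (10), $|\Delta\beta|\le C(\sigma+\|\Delta z\|_2)$. Now (11) gives $\|\Delta z\|_2\le C\sigma$, and (8) completes the proof. □

Since the multipliers are bounded, (8) contains an $L^2$ estimate of order $\sigma^{1/2}$. We next obtain a uniform estimate in which the multipliers do not appear.

**Theorem 2.** *In addition to the hypotheses of Theorem 1, suppose that $[0,1]$ is the union of finitely many intervals with the following properties. In the interior of each, $I$ and $J$ are constant, $u_*$ is uniformly continuous, and $\nabla_u\varphi_p$, $\nabla_uf_p$, $g_p$, and $\nabla_ug_p$ are Lipschitz in $t$, uniformly in $p$ and the remaining arguments. Then, for all $p$ and $q$ near $p_*$,*

$$
\|x_q-x_p\|_{W^{1,\infty}}+\|u_q-u_p\|_\infty\le C\sigma^{1/3}.
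$$

*Proof.* Let $\omega\in\Omega_p$. Take $t$ and $t'$ in one of the intervals, outside a null set, with $|t'-t|\le\tau_0$. If $\tau_0$ and the neighborhood of $p_*$ are small, then $u(t')$ is close to both $u(t)$ and $u_*(t)$. Every constraint that is active at $(t',u(t'))$ then belongs to $A(t)$, so $\nu(t')\in K(t)$.

The functions $x$ and $\lambda$ are Lipschitz, uniformly in $p$. Hence $(u(t'),\nu(t'))$ satisfies the primed relations of Lemma 3 at time $t$, with $x=x(t)$, $\lambda'=\lambda=\lambda(t)$, and $\tau=C|t'-t|$. Estimate (6) uses no convexity, and it shows that $\nu(t')$ is close to $\nu(t)$. Thus Lemma 3 applies and gives $|u(t')-u(t)|\le C|t'-t|$.

It follows that $\Delta u=u_q-u_p$ is Lipschitz on each interval, with a constant $\ell$ independent of $p$ and $q$. Let $h=\|\Delta u\|_\infty$. After increasing $\ell$, we can assume that $h/\ell$ is smaller than the length of each interval. Then $|\Delta u|\ge h/2$ on a set of measure at least $h/(2\ell)$. By (8),

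$$
h^3\le8\ell\|\Delta u\|_2^2\le C\sigma.
$$

The estimate for the state follows from $|\Delta x(0)|\le C\sigma^{1/2}$ and the differential equation. □

**Remark.** For the autonomous problems with constraints $g_p(u)\le0$ considered in [7, Corollary 2], the additional hypotheses of Theorem 2 reduce to piecewise continuity of $u_*$.

## 4. The Modulus of Stability

In this section and the next, $k\ge1$. Let $\Lambda_p$ be the compact convex set of endpoint multipliers occurring in $\Omega_p$. For $\beta\in R^k$, let $\lambda$ be the costate at $(z_p,\beta,p)$, and define

$$
\begin{aligned}
\Gamma_p(\beta)={}&\big|\lambda(0)+\nabla_{x(0)}(\Psi_p+\beta^T\Phi_p)\big|^2\\
&+\int_0^1\min_{\nu\in K(t)}\Big\{|\nabla_u\hat H_p(t,x_p,u_p,\lambda,\nu)|^2-\nu^Tg_p(t,u_p)\Big\}\,dt.
\end{aligned}\tag{12}
$$

Evaluating $\Gamma_p$ requires only a linear differential equation and a pointwise quadratic program. By (C3), the minimizer in (12) is unique, bounded, and measurable. Thus $\Gamma_p(\beta)$ is the minimum over $\nu$ of

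$$
\|\nabla L_p(z_p,\beta,\nu)\|_2^2-\langle\nu,g_p(u_p)\rangle.
$$

It is a finite, nonnegative, convex function that vanishes exactly on $\Lambda_p$. Given a small $r_0>0$, define

$$
\chi_p(s)=\max\{d\in[0,r_0]:\text{some }\beta\text{ has }\operatorname{dist}(\beta,\Lambda_p)=d\text{ and }\Gamma_p(\beta)\le sd\}.
$$

By compactness, $\chi_p(s)\to0$ as $s\to0$.

We write $(p,e)$ for problem (1) with the endpoint constraint $\Phi_p=e$, and we call $e$ the *target*. The enlarged family is admissible, so Theorem 1 applies to it.

**Theorem 3.** *Suppose that Independence, Normality, and Coercivity hold. There are $r_0,s_0,c,C>0$ such that the following hold for $p$ and $q$ near $p_*$.*

(a) *Every $\omega'\in\Omega_q$ satisfies $\operatorname{dist}(\omega',\Omega_p)\le C(\sigma+\chi_p(C\sigma))$.*

(b) *For each $s\in(0,s_0]$ there is a target $e$ with $|e|\le Cs$ such that every $\omega'\in\Omega_{p,e}$ satisfies $\operatorname{dist}(\omega',\Omega_p)\ge c(s+\chi_p(s))$.*

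For the perturbation in (b) we have $\sigma=|e|$, so the two bounds match.

*Proof.* The modification (3) changes $\Gamma_p$ by at most a constant factor. To see this, replace $\nu^i$ by $\nu^i\exp(\rho g_p^i)$ in (12), and note that $(1-\exp(-\rho g))/\rho$ is comparable to $g$ on bounded intervals. We may therefore use the modified data.

(a) Choose $\omega\in\Omega_p$ so that $\beta$ is the projection of $\beta'$ on $\Lambda_p$, and let $d=|\beta'-\beta|$. By (9), (G1), and (11),

$$
\Gamma_p(\beta')\le\|\nabla L_p(z_p,\mu')\|_2^2-\langle\nu',g_p(u_p)\rangle\le C\sigma(\sigma+d).
$$

If $d\le\sigma$, then (8) suffices. Otherwise $\Gamma_p(\beta')\le2C\sigma d$. If $d\le r_0$, this gives $d\le\chi_p(2C\sigma)$. If $d>r_0$, convexity along the segment from $\beta$ to $\beta'$ gives $\chi_p(2C\sigma)=r_0$, and $d\le Cr_0$ because the multipliers are bounded. In either case (8) gives the result.

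(b) Let $z_e$ be the solution of problem $(p,e)$, let $V(e)$ be its cost, and let $\mu_e=(\beta_e,\nu_e)$ be any of its multipliers. The modified Lagrangian of that problem, with multiplier $\mu_e$, attains its minimum $V(e)$ over $\mathcal B$ at $z_e$. Evaluating it at $z_{e'}$ gives

$$
V(e')\ge V(e)-\beta_e^T(e'-e)-\tfrac\rho2|e'-e|^2.\tag{13}
$$

Let $\beta$ attain $d=\chi_p(s)$. Let $\beta_0$ be its projection on $\Lambda_p$, and let $\nu_0$ be the corresponding multiplier. Let $\nu$ be the minimizer in (12). At $\nu_0(t)$ the expression in braces is at most $Cd^2$, so (C3) gives $\|\nu-\nu_0\|_\infty\le Cd$. Hence (C1) applies to $\mu=(\beta,\nu)$ if $r_0$ is small. With $C_1=\max\{1,1/(2\alpha)\}$, strong convexity gives

$$
\begin{aligned}
V(e)+\beta^Te+\tfrac\rho2|e|^2&\ge L_p(z_e,\mu)\ge L_p(z_p,\mu)-\tfrac1{2\alpha}\|\nabla L_p(z_p,\mu)\|_2^2\\
&\ge V(0)-C_1\Gamma_p(\beta).
\end{aligned}
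$$

Adding (13) with $e'=0$, we obtain

$$
(\beta_e-\beta)^Te\le C_1sd+\rho|e|^2.
$$

Take $e=-2C_1s\,\mathbf n$, where $\mathbf n=(\beta-\beta_0)/d$, or any unit vector if $d=0$. For $d>0$, the set $\Lambda_p$ lies in the half-space through $\beta_0$ with outer normal $\mathbf n$. Therefore

$$
\operatorname{dist}(\beta_e,\Lambda_p)\ge(\beta_e-\beta_0)^T\mathbf n\ge d/2-\rho|e|.
$$

Since $\Phi_p$ is Lipschitz, we also have $\operatorname{dist}(\omega',\Omega_p)\ge c|e|$. These two bounds imply (b). □

**Corollary 1.** *Under the hypotheses of Theorem 3, fix $p$ near $p_*$ and $0<\theta\le1$. An estimate $\operatorname{dist}(\omega',\Omega_p)\le\kappa\sigma^\theta$ holds for all $\omega'\in\Omega_{q,e}$, with $(q,e)$ near $(p_*,0)$ in a neighborhood containing $(p,0)$, if and only if there is a constant $c_p>0$ such that*

$$
\Gamma_p(\beta)\ge c_p\operatorname{dist}(\beta,\Lambda_p)^{1+1/\theta}\qquad\text{for }\beta\text{ near }\Lambda_p.
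$$

*Proof.* By Theorem 3, the estimate is equivalent to $\chi_p(s)=O(s^\theta)$. The growth condition implies this bound by the definition of $\chi_p$. For the converse, take $s=\Gamma_p(\beta)/\operatorname{dist}(\beta,\Lambda_p)$. □

## 5. Lipschitz Stability for Most Targets

We now show that the estimate of [7] survives, in the same norms, for most targets. The next lemma is a form of the classical contact set estimate for convex functions.

**Lemma 4.** *Let $W:R^k\to R$ be convex with Lipschitz constant $\ell$, and let $Q,R>0$. There is a closed set $G$, omitting at most the fraction $k\ell/(QR)$ of the ball $|e|\le R$, such that*

$$
|w'-w|\le2Q|e'-e|
$$

*for all $e\in G$, $e'\in R^k$, $w\in\partial W(e)$, and $w'\in\partial W(e')$.*

*Proof.* Let $G$ be the set of those $e$ for which some $w$ satisfies

$$
W(y)\le W(e)+w^T(y-e)+\tfrac Q2|y-e|^2\qquad\text{for all }y.\tag{14}
$$

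Then $w=w(e)$ is the only subgradient at $e$, and $G$ is closed. If $w'\in\partial W(e')$, then

$$
W(e'+y)\ge W(e)+w^T(e'-e)+w'^Ty.
$$

Comparison with (14) gives $(w'-w)^Ty\le\frac Q2(|e'-e|+|y|)^2$. For $e'\ne e$, the choice $|y|=|e'-e|$ yields the stated bound.

If $e$ and $e'$ both lie in $G$, put $y=e+(w'-w)/Q$ in (14) and use the subgradient inequality at $e'$. This gives

$$
\frac{|w'-w|^2}{2Q}\le W(e)-W(e')-w'^T(e-e').
$$

Adding the symmetric inequality, we obtain $|w'-w|^2\le Q(w'-w)^T(e'-e)$. Hence the map $e\mapsto e-w(e)/Q$ is nonexpansive on $G$.

For any $y$, a maximizer $e$ of $W(\cdot)-\frac Q2|\cdot-y|^2$ lies in $G$ and is mapped to $y$, and $|e-y|\le\ell/Q$. So, if $R>\ell/Q$, the image of $G\cap\{|e|\le R\}$ contains the ball of radius $R-\ell/Q$. A nonexpansive map does not increase Lebesgue measure, and $(1-\ell/(QR))^k\ge1-k\ell/(QR)$. If $R\le\ell/Q$, the assertion about the measure is trivial. □

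**Theorem 4.** *Suppose that Independence, Normality, and Coercivity hold. There are $R,C>0$ and a neighborhood $P_0$ of $p_*$ with the following property. For each $p\in P_0$ and $\kappa>0$, there is a set $E\subset R^k$ of measure at most $C/\kappa$ such that, if $|e|\le R$ and $e\notin E$, then $\Omega_{p,e}$ is a single point $\omega$ and*

$$
\|\omega'-\omega\|\le\kappa\,\|T_{p,e}(\omega')-T_{q,e'}(\omega')\|
$$

*for all $q\in P_0$, $|e'|\le R$, and $\omega'\in\Omega_{q,e'}$.*

*Proof.* Choose $P_0$ and $R$ so that Theorems 1 and 3 apply to all $(p,e)$ with $p\in P_0$ and $|e|\le2R$. By (13), the function $W(e)=V(e)+\frac\rho2|e|^2$ is convex on this ball, and $\rho e-\beta_e$ is a subgradient for every multiplier $\beta_e$. Extend $W$ to $R^k$ as the supremum of the corresponding affine minorants. The extension has a Lipschitz constant independent of $p$.

Apply Lemma 4 with $Q\ge1$, and let $e\in G$ with $|e|\le R$. The multiplier $\beta_e$ is unique, and $|\beta_{e'}-\beta_e|\le(2Q+\rho)|e'-e|$ for $|e'|\le2R$. By (8), every $\omega'\in\Omega_{p,e'}$ satisfies $\|\omega'-\omega\|\le CQ|e'-e|$.

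Theorem 3(b), applied at $(p,e)$, now shows that $\chi_{p,e}(s)\le CQs$ for all $s$ below a fixed positive number. Since $\chi_{p,e}\le r_0$, this bound holds for all $s>0$ with a larger $C$. Theorem 3(a) then gives the desired estimate with a constant $C_2Q$. Take $Q=\kappa/C_2$ and $E=\{|e|\le R\}\setminus G$. If $\kappa<C_2$, take $E$ to be the whole ball. □

The set $E$ does not depend on $q$. In particular, for each $p\in P_0$, almost every small target gives a problem that is Lipschitz stable against all the perturbations in the family, however large the parameter space may be.

## 6. Necessity of the Assumptions

We first show that Normality and Coercivity cannot be weakened in Theorem 1(a).

**Theorem 5.** *Suppose that Independence holds and $\Lambda\ne\emptyset$. If the conclusions of Theorem 1(a) hold for every admissible family with the given reference data, then Normality and Coercivity hold.*

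*Proof.* The set $\Lambda$ is bounded, so Normality holds. Consider the family with parameter $(a,d,\theta)\in L^\infty\times L^\infty\times R$, constraint functions $g_*(t,u)-d(t)$, and cost

$$
\mathcal C_*(z)-\langle a,u\rangle-\tfrac\theta2\|z-z_*\|_2^2.
$$

Fix a small $\theta>0$, let $\beta$ be an extreme point of $\Lambda$, and take $\varepsilon_\beta>0$ much smaller than $\theta$. Let $\nu'$ agree with $\nu_\beta$ on $S_\beta$ and vanish elsewhere. Put $a=\nabla g_*^T(\nu'-\nu_\beta)$. Put $d^i=\varepsilon_\beta$ for $i\in I\setminus S_\beta$, and $d^i=0$ otherwise.

The triple $(z_*,\beta,\nu')$ belongs to an extremal of this problem, so $z_*$ is a local minimizer. The inequalities outside $S_\beta$ hold with a uniform margin. Hence $z_*$ is also a local minimizer subject only to $F_*(z)=0$ and $g_*^{S_\beta}(t,u)=0$.

The derivative of these equality constraints is onto in $R^k\times L^\infty$. Otherwise, (D) would give a solution of (2) with $b\neq0$ and $\xi$ supported in $S_\beta$. Then $\beta\pm sb\in\Lambda$ for small $s$, which contradicts extremality.

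By Lyusternik's theorem, every bounded $v$ in the null space of this derivative is tangent to a feasible curve. Expanding the Lagrangian along that curve, we obtain

$$
B_\beta(v)\ge(\theta-C\varepsilon_\beta)\|v\|_2^2.
$$

Such $v$ are dense in the $L^2$ null space: set $w$ to zero where it is large, and correct the endpoint constraint by surjectivity. Thus Coercivity holds at $\beta$.

An arbitrary $\beta\in\Lambda$ is a finite convex combination $\sum_j\theta_j\beta_j$ of extreme points, with $\theta_j>0$. If $\varepsilon_\beta=\min_j\theta_j\varepsilon_{\beta_j}$, then $S_{\beta_j}\subset S_\beta$ for each $j$. Since $B_\beta=\sum_j\theta_jB_{\beta_j}$, Coercivity holds at $\beta$. □

The last paragraph of the proof also shows that, when $\Lambda$ is compact, Coercivity needs to be checked only at its extreme points.

The necessity theorem of [8] concerns Lipschitz continuity of the solution together with its multipliers. The next result assumes only uniform continuity, and only of the control.

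**Theorem 6.** *Suppose that Independence, Normality, and Coercivity hold. Let $u_{a,e}$ be the solution of the reference problem with $\langle a,u\rangle$ subtracted from the cost and with target $e$. The map $(a,e)\mapsto u_{a,e}$, from $L^\infty\times R^k$ to $L^\infty$, is uniformly continuous on some neighborhood of the origin if and only if Controllability holds.*

*Proof.* Sufficiency follows from Theorem 1(c). Suppose that Controllability fails. By (D), for each small $\varepsilon>0$ there is a nonzero subspace of vectors $b$ for which (2) has a solution $\xi$ supported in $A_\varepsilon$. These subspaces are nested and finite-dimensional, and $b$ determines $\xi$. Hence (2) has a solution with $b\ne0$ and $\xi$ supported in $A_0$.

Since $\Lambda$ is compact, there is a $\beta\in\Lambda$ such that $\beta+\eta b\notin\Lambda$ for all $\eta>0$. Fix a small $\eta$. The multiplier $\nu_\beta+\eta\xi$ can violate only the sign condition. So there are an index $i$, a number $h>0$, and a set $E_0$ of positive measure on which

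$$
i\in I(t)\quad\text{and}\quad\nu_\beta^i+\eta\xi^i\le-h.\tag{15}
$$

Let $\zeta$ have the components of $|\xi|$, taken componentwise, on $I(t)$, and be zero elsewhere. Put $a=\eta\nabla g_*^T\zeta$. For $E\subset E_0$ of positive measure, let $a_E$ equal $a$ outside $E$ and zero on $E$. Problem $(a_E,0)$ has the solution $z_*$, with multipliers $\beta$ and $\nu_\beta+\eta\zeta1_{E^c}$.

Now use the modified data, and consider the auxiliary problem

$$
\text{minimize}\quad\mathcal C_*(z)+(\beta+\eta b)^TF_*(z)-\langle a',u\rangle
$$

subject to the control constraints alone. By Lemma 1, Theorem 1 applies to it with $k=0$ and parameter $(\eta,a')$. For $a'=a$ its solution is $z_*$, with multiplier $\nu_\beta+\eta(\xi+\zeta)$. Let $z_E$ be its solution for $a'=a_E$. By (8), $\|z_E-z_*\|_\infty\le C\eta$. Adding the inequalities (7) for these two problems gives

$$
\|z_E-z_*\|_2\le C\|a_E-a\|_2.
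$$

Thus $e_E=F_*(z_E)\to0$ as the measure of $E$ tends to zero. Also, $z_E$ belongs to an extremal of problem $(a_E,e_E)$, with endpoint multiplier $\beta+\eta b+\rho e_E$. It is therefore the solution of that problem.

Suppose that $\|u_E-u_*\|_\infty\to0$ along a sequence of sets $E$ whose measures tend to zero. By (G1), the states and costates converge uniformly to $x_*$ and $\lambda_{\beta+\eta b}$. Since $a_E=0$ on $E$, Independence shows that the multiplier $\nu_E$ is uniformly close to $\nu_\beta+\eta\xi$ on $E$. By (15), this contradicts $\nu_E^i\ge0$.

Hence the controls for $(a_E,0)$ and $(a_E,e_E)$ remain a fixed distance apart, although the distance between the parameters tends to zero. Both parameters have size $O(\eta)$, and $\eta$ can be taken arbitrarily small. □

In particular, the regularity in time assumed in Theorem 2 cannot be omitted.

## 7. Examples

In both examples the state is scalar, $\Psi=\frac12x(0)^2$, the endpoint constraint is $x(1)-x(0)=e$, and the control constraint is $u\ge0$. Every extremal has $x(0)=0$ and $\lambda\equiv\beta$. Independence holds, and $B_\beta(v)=\|v\|_2^2$. At $e=0$ the reference solution is $u_*=0$, and Controllability fails.

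**Example 1.** Let $p_*=0$ and

$$
\dot x=pu_1+u_2-u_3,\qquad\varphi=\tfrac12|u|^2+tu_1+u_2+u_3.
$$

The extremal controls are

$$
u_1=(-\beta p-t)_+,\qquad u_2=(-\beta-1)_+,\qquad u_3=(\beta-1)_+.
$$

Hence $\Lambda=[-1,1]$, and all the hypotheses of Theorems 1–4 hold.

For small $p>0$, the multiplier $\beta=0$ gives $u=0$ and $e=0$. The multiplier $\beta=-1$ gives $u=((p-t)_+,0,0)$ and $e=p^3/2$. For this pair of problems,

$$
\sigma=p^3/2,\qquad\|\Delta u\|_\infty=p,\qquad\|\Delta u\|_2^2=p^3/3.
$$

So neither the exponent $1/3$ in Theorem 2 nor the exponent $1/2$ in $L^2$ can be improved, even for polynomial data.

For $p=0$ and $e>0$, the targets $e$ and $-e$ have the multipliers $-1-e$ and $1+e$. The estimate of Theorem 4 therefore fails for all small $e$ with $0<e<1/\kappa$. So the order $1/\kappa$ cannot be improved.

At the reference problem, $\Gamma_*(\beta)=\operatorname{dist}(\beta,\Lambda)^2$. By Corollary 1, the distance to the set of reference extremals satisfies a Lipschitz estimate, although the multiplier is not unique.

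**Example 2.** For integers $0\le i<j$, let

$$
\dot x=t^i(u_1-u_2),\qquad\varphi=\tfrac12|u|^2+t^j(u_1+u_2).
$$

Here $\Lambda=\{0\}$. For $|\beta|\le1$,

$$
\Gamma_*(\beta)=\int_0^1(|\beta|t^i-t^j)_+^2\,dt=c\,|\beta|^{(2j+1)/(j-i)}.
$$

By Corollary 1, the exact Hölder exponent of the extremal at the reference problem is

$$
\frac{j-i}{j+i+1}.
$$

Thus the multipliers can have an arbitrarily small Hölder exponent even when the reference multiplier is unique. By Theorem 2, the exponent of the control never falls below $1/3$.
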